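# A sharp lower bound for estimating the misclassification probability of the Euclidean distance classifier with many normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Seo and Hyodo [18] proposed a plug-in estimator of the misclassification probability $e_1$ of the $q$-class Euclidean distance classifier. In their simulations with $q=3$, it has about half the mean squared error (MSE) of cross-validation. We determine how small the MSE of any estimator can be when $q$ is large. We consider normal populations in a strengthened version of their high-dimensional framework, with $e_1\to\alpha\in(0,1/2)$, and let the dimension and sample sizes tend to infinity before $q$ does. At every such configuration, the local minimax MSE is at least
$$\{2+o(1)\}\,\{(1-\alpha)\log(1-\alpha)\}^2\,\frac{(\log q)^2}{q\,n_1},$$
where $n_1$ is the size of the first sample. The constant is optimal: we construct a configuration at which the plug-in estimator attains it. There, its MSE is smaller than that of leave-one-out cross-validation by a factor of order at least $q/(\log q)^2$.

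*AMS 2020 Mathematics Subject Classification.* 62H30, 62C20, 60E15.

*Key words and phrases.* Euclidean distance classifier, Gaussian measure of polyhedra, local minimax risk, multi-class classification.

## §1. Introduction

Suppose that a $p$-dimensional vector $X$ is to be assigned to one of the populations $G_1,\dots,G_q$. From $G_i$ we have a training sample $X_{i1},\dots,X_{in_i}$, with mean $\bar X_i$ and covariance matrix $S_i$. The classifier of Aoshima and Yata [1] chooses $G_1$ when all the discriminant functions
$$U_j=\|X-\bar X_j\|^2-\|X-\bar X_1\|^2-\frac{\operatorname{tr}S_j}{n_j}+\frac{\operatorname{tr}S_1}{n_1},\qquad j=2,\dots,q,$$
are positive. The quantity to be estimated is
$$e_1=1-\Pr(U_2>0,\dots,U_q>0\mid X\sim G_1).$$

Watanabe et al. [17] obtained a plug-in estimator for two classes. Watanabe, Seo and Hyodo [18] proved the joint asymptotic normality of the $U_j$ and derived an estimator $\hat e_1$ for any $q$. Their simulations raise the question of how much can be gained over counting errors, which on $n_1$ fresh observations has the binomial variance. Lower bounds are known for cross-validation itself (Nachum et al. [15]) and for black-box tests (Luo and Barber [14]). They do not apply to estimators that use the form of the populations, as $\hat e_1$ does.

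We answer the question for normal populations satisfying conditions (C1)–(C4) below, with $e_1\to\alpha\in(0,1/2)$. Put
$$c_\alpha=-(1-\alpha)\log(1-\alpha).$$
When $p\to\infty$ first and $q\to\infty$ afterwards, the least local minimax MSE over all configurations is asymptotic to $2c_\alpha^2(\log q)^2/(qn_1)$. Thus the largest possible gain over the binomial variance $\alpha(1-\alpha)/n_1$ is asymptotically the factor
$$\frac{\alpha(1-\alpha)}{2c_\alpha^2}\cdot\frac{q}{(\log q)^2}.$$
The lower bound holds at each configuration, and not only in the worst case. It allows any ratio $p/n_1$.

The proof leads to an extremal problem. Let $Z$ be standard normal, and let $K$ be a polyhedron with $m$ facets and Gaussian measure $1-\alpha$. How small can the Frobenius norm of $M=\mathrm E\{(I-ZZ^\top)1_K(Z)\}$ be? De, Nadimpalli and Servedio [7] studied this matrix for symmetric convex sets, under the name of convex influence. For symmetric $K$, their inequality of Kahn–Kalai–Linial type bounds $\|M\|_F^2$ below by a multiple of $(\log m)/m$. They conjectured a stronger inequality, which would give the order $(\log m)^2/m$ of the cube. We do not address their conjecture for general convex sets. For polyhedra, without symmetry, we find the exact asymptotic minimum $4c_\alpha^2(\log m)^2/m$. The main tool is a facet deletion inequality (Lemma 3).

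Section 2 states the main theorem and proves the lower bound. Section 3 gives the extremal example and the comparison with cross-validation. Section 4 concludes.

## §2. Main result

### 2.1. Statistical model and local minimax risk

Let $G_i=\mathcal N_p(\mu_i,\Sigma_i)$ with $\Sigma_i$ positive definite, and let $\theta$ collect these parameters. For fixed $q$, both $\theta$ and the $n_i$ are functions of $p$. Put $n=n_1$, $m=q-1$ and $L=\log m$. The indices $j,k$ run over $2,\dots,q$, and $\|\cdot\|$ is the Euclidean or operator norm. Define
$$\delta_j=\mu_1-\mu_j,\qquad a_i=\frac{\operatorname{tr}(\Sigma_1\Sigma_i)}{n_i},\qquad s_j^2=\delta_j^\top\Sigma_1\delta_j+a_1+a_j,$$
$$r_j=\frac{\|\delta_j\|^2}{2s_j},\qquad R_{jk}=\frac{\delta_j^\top\Sigma_1\delta_k+a_1+a_j1\{j=k\}}{s_js_k}.$$
Let $\Psi(r,R)$ be the distribution function of $\mathcal N_m(0,R)$ at $r$. Fix $\alpha\in(0,1/2)$ and $\kappa\ge1$. We assume the following as $p\to\infty$.

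**(C1)** $n\to\infty$, and $n_j/n$ is bounded away from $0$ and $\infty$.

**(C2)** $\|\Sigma_j\|_F=O(\|\Sigma_1\|_F)$, $\ \delta_j^\top\Sigma_j\delta_j=O(s_j^2)$, and $a_j\le\kappa a_1$.

**(C3)** $\omega:=\max_{1\le i\le q}\|\Sigma_1^{1/2}\Sigma_i\Sigma_1^{1/2}\|/\|\Sigma_1\|_F^2=o\{(\log n)^{-2}\}$.

**(C4)** The quantities $r_j$, $\delta_j^\top\Sigma_1\delta_k/(s_js_k)$, $a_1/s_j^2$ and $a_j/s_j^2$ have finite limits, $\lim R$ is positive definite, and $\Psi(r,R)\to1-\alpha$.

Assumptions (A1) and (A2) of [18] imply (C1) and (C2) for some $\kappa$; we keep $\kappa$ fixed when $q$ varies. Condition (C3) is their eigenvalue condition, strengthened by a logarithmic factor. Condition (C4) makes the limit nondegenerate.

For $h>0$, let $\Theta_h$ consist of the normal configurations $\theta'$ that agree with $\theta$ on $G_2,\dots,G_q$ and satisfy
$$\|\mu_1'-\mu_1\|^2\le\frac{\|\Sigma_1\|_F}{n},\qquad \|\Sigma_1'-\Sigma_1\|_F\le\frac{\|\Sigma_1\|_F}{\sqrt n},\qquad |e_1(\theta')-e_1(\theta)|\le h.$$
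The local minimax risk is
$$V(\theta)=\lim_{h\downarrow0}\ \liminf_{p\to\infty}\ \inf_{\hat e}\ \sup_{\theta'\in\Theta_h}n\,\mathrm E_{\theta'}\{\hat e-e_1(\theta')\}^2 .$$
The infimum is over all estimators, which may depend on the centre $\theta$.

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $\kappa\ge1$. Let $V_q$ be the infimum of $V(\theta)$ over all sequences of $q$ normal populations and sample sizes satisfying (C1)–(C4). Then*
$$V_q=\{2c_\alpha^2+o(1)\}\frac{(\log q)^2}{q}\qquad(q\to\infty).$$

The lower bound is proved in Sections 2.2–2.4, and the upper bound in Section 3.

### 2.2. Reduction to a Gaussian polyhedron

Let $Z$ have the standard Gaussian law $\gamma$ on $\mathbb R^N$. Write $\phi$ and $\Phi$ for the univariate standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For a convex set $K$, put
$$b=\mathrm E\{Z1_K(Z)\},\qquad M=\mathrm E\{(I-ZZ^\top)1_K(Z)\}.$$
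Differentiating the normal density gives, for symmetric $H$,
$$\frac{d}{dt}\Big|_{t=0}\Pr\{\mathcal N(0,I+tH)\in K\}=-\tfrac12\operatorname{tr}(MH),\qquad \frac{d}{dt}\Big|_{t=1}\gamma(tK)=\operatorname{tr}M.\tag{2.1}$$

Suppose $\gamma(K)=1-\alpha=\Phi(z_\alpha)$, so that $z_\alpha>0$. The function $y\mapsto\gamma(K+y)$ has gradient $-b$ and Hessian $-M$ at $0$. By Ehrhard's inequality [8], $\Phi^{-1}\{\gamma(K+y)\}$ is concave in $y$. Hence $M\succeq z_\alpha bb^\top/\phi(z_\alpha)$, that is,
$$0\preceq bb^\top\preceq CM.\tag{2.2}$$
Here and below, $C$ denotes positive constants depending only on $\alpha$.

We now attach a polyhedron to $\theta$. The $p\times m$ matrix $W$ with columns $\Sigma_1^{1/2}\delta_j/s_j$ has a polar decomposition $W=O(W^\top W)^{1/2}$ with $O^\top O=I_m$. Writing $\mathbf e_i$ for coordinate vectors, define
$$\nu_j=\lim_{p\to\infty}s_j^{-1}\big(O^\top\Sigma_1^{1/2}\delta_j,\ \sqrt{a_1}\,\mathbf e_1+\sqrt{a_j}\,\mathbf e_j\big)\in\mathbb R^m\times\mathbb R^q,$$
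$$K=\{x:\nu_j^\top x\le\lim r_j\text{ for all }j\}.\tag{2.3}$$
The Gram matrix of the $\nu_j$ is $\lim R$. So they are linearly independent unit vectors, and $\gamma(K)=1-\alpha$. Let $M_0$ be the upper left $m\times m$ block of $M$, and let $d_1,\dots,d_q$ be the last $q$ diagonal entries of $M$.

The problem is scale invariant, so in this subsection we take $\|\Sigma_1\|_F=1$. Then $a_1=1/n$, $s_j\ge n^{-1/2}$ and $\|\Sigma_1\|^2\le\omega\to0$. Put $D_j=\bar X_1-\bar X_j$.

**Lemma 1.** *Under (C1)–(C4), $e_1(\theta)\to\alpha$. Moreover, let $A$ be a nonrandom matrix with $p$ rows, a fixed number of columns, and $\|A\|_F=O(1)$. Suppose that $A^\top D_j/s_j$ converges in $L^2$ to a constant vector $c_j$, and that $c_j^\top c_k=\nu_j^\top H\nu_k$ for a symmetric $H$. Let $\theta^+$ be obtained by replacing $\Sigma_1$ with $\Sigma_1+n^{-1/2}AA^\top$. Then*
$$\sqrt n\,\{e_1(\theta^+)-e_1(\theta)\}\to\tfrac12\operatorname{tr}(MH).$$

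*Proof.* Put $Y_{it}=X_{it}-\mu_i$ and $Q_i=\{n_i(n_i-1)\}^{-1}\sum_{t\ne t'}Y_{it}^\top Y_{it'}$. Then
$$U_j=2(X-\mu_1)^\top D_j+\|\delta_j\|^2-2\delta_j^\top\bar Y_j+Q_j-Q_1.$$
Conditioning on the training data gives $e_1=1-\mathrm E\Psi(\Xi)$, where $\Xi=(\xi,\Gamma)$ and
$$\xi_j=\frac{\|\delta_j\|^2-2\delta_j^\top\bar Y_j+Q_j-Q_1}{2s_j},\qquad \Gamma_{jk}=\frac{D_j^\top\Sigma_1D_k}{s_js_k}.\tag{2.4}$$
We have $\mathrm E\Xi=(r,R)$, and $\operatorname{var}\xi_j=O(1/n)$ by (C2). Each normal vector $\Sigma_1^{1/2}D_j/s_j$ has mean square norm $1$, and its covariance matrix has norm $O(\omega)$. The Gaussian Poincaré inequality therefore gives $\operatorname{var}\Gamma_{jk}=O(\omega)$.

A quadratic polynomial $P$ in normal variables satisfies $\Pr(|P|>t\|P\|_{L^2})\le\exp(-ct)$ for $t\ge t_0$, with absolute constants $c,t_0>0$ (Janson [11], Theorem 6.7). By (C3), $\Xi$ thus lies outside any fixed neighbourhood of $\lim(r,R)$ with probability $O(n^{-3})$. This proves the first assertion.

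Let $\epsilon=n^{-1/4}$. Realize the first sample under $\theta^+$ as $X_{1t}+\epsilon Ag_t$, with independent standard normal vectors $g_t$. Define $\Xi^+$ by (2.4) under $\theta^+$, keeping the same $s_j$. Given the original data, $Q_1^+-Q_1$ has mean zero, and its $L^2$ norm is $O(\epsilon/n)$. With $D_j^+=D_j+\epsilon A\bar g$, we also have
$$s_js_k(\Gamma^+_{jk}-\Gamma_{jk})=\epsilon\,\bar g^\top A^\top\Sigma_1(D_j+D_k)+\epsilon^2\bar g^\top A^\top\Sigma_1A\bar g+\epsilon^2(A^\top D_j^+)^\top A^\top D_k^+ .$$
Divide by $s_js_k$. The first term has conditional mean zero and $L^2$ norm $O(\epsilon\|\Sigma_1\|^{1/2})$. The second has $L^2$ norm $O(\epsilon^2\|\Sigma_1\|)$. The normal vector $A^\top D_j^+/s_j$ tends to $c_j$ in $L^2$, hence in $L^4$. Consequently
$$\Xi^+-\Xi=\zeta+\epsilon^2\big(0,(c_j^\top c_k)\big)+\zeta',$$
where $\zeta$ has conditional mean zero, $\|\zeta\|_{L^2}=o(\epsilon)$ and $\|\zeta'\|_{L^2}=o(\epsilon^2)$.

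The entries of $\Xi^+-\Xi$ are again quadratic polynomials. At a cost of $O(n^{-3})$, we may therefore replace $\Psi$ by a smooth compactly supported function equal to $\Psi$ near $\lim(r,R)$. In its Taylor expansion at $\Xi$, the term linear in $\zeta$ has mean zero and the remainder has mean $o(\epsilon^2)$. The second assertion now follows from (2.1). □

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, under (C1)–(C4),*
$$V(\theta)\ge\max\{\tfrac12\|M_0\|_F^2,\ c_0d_1^2\}.$$

*Proof.* **First bound.** Put $\mathcal I=\|M_0\|_F^2/2$, and assume $\mathcal I>0$. By (2.2), $M_0\succeq0$. For $\tau\ge0$, apply Lemma 1 with $A=\Sigma_1^{1/2}O(\tau M_0)^{1/2}$. Its hypothesis holds with $H=\operatorname{diag}(\tau M_0,0)$, because $O^\top\Sigma_1^{1/2}D_j/s_j$ has covariance matrix $O(\omega)$. The resulting $\theta_\tau$ eventually lies in $\Theta_h$, and
$$\sqrt n\{e_1(\theta_\tau)-e_1(\theta)\}\to\tau\mathcal I.$$
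The likelihood ratios in this family are those of $n$ observations from $\mathcal N_m(0,I+\tau M_0/\sqrt n)$. So the limit experiment is $\mathcal N(\tau\mathcal I,\mathcal I)$, $\tau\ge0$, in which the minimax risk for the mean is $\mathcal I$. The asymptotic minimax theorem (Le Cam [13]) gives $V(\theta)\ge\mathcal I$.

**Second bound.** Assume $d_1>0$. We use a random sign prior, as in Ingster and Suslina [10], but move the mean and the covariance matrix in the same random direction. Take coordinates in which $\Sigma_1=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Let $v=(\pm\lambda_1,\dots,\pm\lambda_p)^\top/4$ with independent fair signs, so that $\|v\|=1/4$. Let $\theta_v$ have first mean $\mu_1+n^{-1/2}v$. Let $\theta_v^+$ have, in addition, first covariance matrix $\Sigma_1+n^{-1/2}vv^\top$.

The variables $(v^\top\delta_j)^2/s_j^2$ and $v^\top\Sigma_iv$ have means $O(\|\Sigma_1\|)$. Call $v$ *good* if all of them are at most $\|\Sigma_1\|^{1/2}$. This has probability tending to $1$. Along any sequence of good $v$, both $\Sigma_1^{1/2}\delta_j$ and $\|\delta_j\|^2$ change by $o(s_j)$. So $\theta_v$ satisfies (C1)–(C4) with the same limits. Under $\theta_v$,
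$$v^\top D_j/s_j\to\tfrac1{16}\lim(\sqrt{a_1}/s_j)\quad\text{in }L^2.$$
By Lemma 1, uniformly over good $v$, both configurations eventually lie in $\Theta_h$, and
$$\sqrt n\{e_1(\theta_v^+)-e_1(\theta_v)\}\to d_1/512.\tag{2.5}$$

Next we compare the two mixtures over $v$ with $\theta$. Each adds $w_tv$ to $X_{1t}$, where $w_t=n^{-1/2}$ or $w_t=n^{-1/2}+n^{-1/4}g_t$ with $g\sim\mathcal N_n(0,I)$. Condition $g$ on $\|g\|^2\le2n$ and $|\sum_tg_t|\le n^{3/4}$. This changes the mixture by $o(1)$ in total variation. With tildes denoting independent copies, the likelihood ratio then has second moment
$$\mathrm E\exp\{(w^\top\tilde w)\,v^\top\Sigma_1^{-1}\tilde v\}\le\mathrm E\exp\{(w^\top\tilde w)^2/512\}.$$
Since $(w^\top\tilde w)^2\le18+2(g^\top\tilde g)^2/n$, this is at most
$$\{1+o(1)\}\exp(18/512)(1-1/64)^{-1/2}<1.05.$$
Hence both mixtures are eventually within $1/8$ of the law under $\theta$ in total variation.

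Put $\tau=d_1/1025$. By (2.5), one of the two priors gives mass at least $3/8$ to points $\theta'\in\Theta_h$ with $|e_1(\theta')-e_1(\theta)|\ge\tau/\sqrt n$. Suppose $\hat e$ has MSE at most $\varrho/n$ on $\Theta_h$. The event $|\hat e-e_1(\theta)|<\tau/(2\sqrt n)$ has probability at least $1-4\varrho/\tau^2$ under $\theta$. Under that mixture it has probability at most $5/8+4\varrho/\tau^2$. It follows that $\varrho\ge\tau^2/32$. □

### 2.3. An extremal problem for polyhedra

In this subsection,
$$K=\bigcap_j\{x\in\mathbb R^N:\nu_j^\top x\le r_j\}$$
is any polyhedron with $m$ linearly independent unit normals and $\gamma(K)=1-\alpha>1/2$. In particular, all $r_j$ are positive.

A standard Gaussian law conditioned on a convex set satisfies the Poincaré inequality with constant $1$ (Brascamp and Lieb [3]), so its covariance matrix is at most $I$. Also, by (2.2),
$$\|u\|^2-\operatorname{var}(u^\top Z\mid K)=\frac{u^\top Mu}{1-\alpha}+\frac{(u^\top b)^2}{(1-\alpha)^2}\le Cu^\top Mu.\tag{2.6}$$

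**Lemma 2.** *For every unit vector $u$ and real $t$,*
$$\bar\Phi(t+1)\le\Pr(u^\top Z>t\mid K)+Cu^\top Mu.$$

*Proof.* The conditional density of $u^\top Z$ is $\phi$ times a log-concave function. By Caffarelli's contraction theorem [4], this is the law of $T(Y)$, where $Y\sim\mathcal N(0,1)$ and $T$ is nondecreasing and $1$-Lipschitz. Both $T(Y)$ and $Y-T(Y)$ are nondecreasing in $Y$, so their covariance is nonnegative. Thus $\operatorname{var}\{Y-T(Y)\}\le1-\operatorname{var}T(Y)$. By (2.2) and (2.6), $\mathrm E\{Y-T(Y)\}^2\le Cu^\top Mu$. Finally, $Y>t+1$ implies $T(Y)>t$ or $Y-T(Y)>1$. □

The next lemma allows us to delete many facets at once. Its first step is the $L^2$ method based on Bochner's formula, as used in [6] and [12].

**Lemma 3.** *Let $B\succeq0$, and let $K'$ be obtained from $K$ by deleting all constraints with $\nu_j^\top B\nu_j\ge1$. Then*
$$\gamma(K')-\gamma(K)\le C\operatorname{tr}(BM).$$

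*Proof.* We first construct, for each $u\in\mathbb R^N$, a vector field $v$ in the Sobolev space $H^1(K,\gamma)$ such that
$$\int_K(\|v\|^2+\|\nabla v\|_F^2)\,d\gamma\le Cu^\top Mu,\qquad \nu_j^\top v=\nu_j^\top u\ \text{ a.e. on the $j$th facet}.\tag{2.7}$$

Let $\chi(x)=\sum_j\chi_0(\nu_j^\top x-r_j)$, where $\chi_0\ge0$ is smooth, convex and zero exactly on $(-\infty,0]$. For $l\ge1$, let $\gamma_l$ be the probability measure proportional to $\exp(-l\chi)\gamma$. Its generator is $\mathcal L_l=\Delta-(x+l\nabla\chi)^\top\nabla$. We use two standard facts (see [6]). The functions $\mathcal L_lf$ with $f\in C_c^\infty(\mathbb R^N)$ are dense among the mean zero functions in $L^2(\gamma_l)$. Also,
$$\int(\mathcal L_lf)^2d\gamma_l\ge\int(\|\nabla f\|^2+\|\nabla^2f\|_F^2)\,d\gamma_l .$$

Put $\ell_l=u^\top x-\int u^\top x\,d\gamma_l$, and choose $f_l\in C_c^\infty$ with $\|\mathcal L_lf_l+\ell_l\|_{L^2(\gamma_l)}\le1/l$. Let $\sigma^2=\operatorname{var}(u^\top Z\mid K)$. Both $\int(\mathcal L_lf_l)^2d\gamma_l$ and
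$$\int u^\top\nabla f_l\,d\gamma_l=-\int\ell_l\,\mathcal L_lf_l\,d\gamma_l$$
tend to $\sigma^2$. So $v_l=u-\nabla f_l$ satisfies
$$\int(\|v_l\|^2+\|\nabla v_l\|_F^2)\,d\gamma_l\le\|u\|^2-\sigma^2+o(1).$$
Since $\gamma_l\ge\gamma$ on $K$, a subsequence has a weak limit $v$ in $H^1(K,\gamma)$. By (2.6), $v$ obeys the norm bound in (2.7).

For $f\in C_c^\infty(\mathbb R^N)$, integration by parts gives $\int\nabla f^\top(u-v_l)\,d\gamma_l=\int f\ell_l\,d\gamma_l+o(1)$. The integrals over $K^c$ tend to zero by the Cauchy–Schwarz inequality, as $\gamma_l(K^c)\to0$. With $\ell=\lim\ell_l$, we obtain
$$\int_K\nabla f^\top(u-v)\,d\gamma=\int_Kf\ell\,d\gamma .$$
Test functions supported inside $K$ identify the weighted divergence of $u-v$. The divergence theorem with general $f$ then shows that its normal trace vanishes. This proves (2.7).

Write $B=\sum_iu_iu_i^\top$, take the corresponding fields $v^{(i)}$, and put
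$$w=\min\Big\{1,\Big(\sum_i\|v^{(i)}\|^2\Big)^{1/2}\Big\}.$$
Then $\int_K(w^2+\|\nabla w\|^2)\,d\gamma\le\tau:=C\operatorname{tr}(BM)$. On a deleted facet, $\sum_i\|v^{(i)}\|^2\ge\nu_j^\top B\nu_j\ge1$, so $w$ has trace $1$ there. The part of $\partial K$ in the interior of $K'$ lies in the deleted facets. Extending $w$ by $1$ on $K'\setminus K$ therefore gives a function in $H^1(K',\gamma)$.

Let $\bar w$ be its conditional mean on $K'$. The Poincaré inequality gives $\int_{K'}(w-\bar w)^2d\gamma\le\tau$, and hence $\bar w^2\gamma(K)\le4\tau$. If $\tau\le1/32$, then $\bar w\le1/2$, and so $\gamma(K'\setminus K)\le4\tau$. If $\tau>1/32$, the claim is trivial. □

**Theorem 3.** *Fix $\alpha\in(0,1/2)$, and let $K$ be as above. Let $\Pi$ be an orthogonal projection with $\operatorname{tr}\{(I-\Pi)M\}\le m^{-1/5}$, for example $\Pi=I$. Then, as $m\to\infty$, uniformly in $N$, $K$ and $\Pi$,*
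$$\|\Pi M\Pi\|_F^2\ge\{4c_\alpha^2-o(1)\}\frac{L^2}{m}.$$

*Proof.* Consider any sequence of such pairs $(K,\Pi)$, and put $S=\Pi M\Pi$. We may assume $\|S\|_F^2\le L^3/m$. The matrix $M$ vanishes on vectors orthogonal to all the $\nu_j$. Hence $S$ has rank at most $m$, and $\|S\|_F^2\ge(\operatorname{tr}S)^2/m$. Since $\operatorname{tr}S\ge\operatorname{tr}M-1$, it suffices to prove
$$\liminf\frac{\operatorname{tr}M}{2L}\ge c_\alpha.\tag{2.8}$$
Fix $\lambda>0$, and put
$$\eta=\frac{\lambda}{2L},\qquad t_*=\frac1{1+\eta},\qquad r_*=\sqrt{2L}-3 .$$
Throughout, $m$ is sufficiently large.

**Step 1: deleting facets.** Let $J_0=\{k:\nu_k^\top S\nu_k<L^4/m\}$, and apply Lemma 3 with
$$B=\frac m{L^4}S+m^{1/6}(I-\Pi)+L^{-5}\sum_{k\in J_0}\Pi\nu_k\nu_k^\top\Pi .$$
Then $\operatorname{tr}(BM)\le2/L+m^{-1/30}$, so $\gamma(K')=1-\alpha+o(1)$. The set $J$ of remaining indices is contained in $J_0$. Each $j\in J$ satisfies
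$$\|(I-\Pi)\nu_j\|^2<m^{-1/6},\qquad \sum_{k\in J}(\nu_j^\top\Pi\nu_k)^2<L^5.$$
With $\rho_{jk}=\nu_j^\top\nu_k$, it follows that
$$\#\{k\in J:|\rho_{jk}|\ge y\}\le4L^5/y^2\qquad(j\in J,\ y\ge2m^{-1/6}).\tag{2.9}$$

For $j\in J$, apply Lemma 2 with $u=\Pi\nu_j/\|\Pi\nu_j\|$ and $t=(r_j+1)/\|\Pi\nu_j\|$. On $K$, the event $u^\top Z>t$ forces $\nu_j^\top(I-\Pi)Z<-1$. Its conditional probability is thus at most $2\exp(-m^{1/6}/2)$. Therefore $\bar\Phi(t+1)\le CL^4/m$, which gives $r_j\ge\sqrt{2L}-2-o(1)$. In particular,
$$t_*r_j\ge r_*\qquad(j\in J).\tag{2.10}$$

**Step 2: forming separated clusters.** We use the random partition of Calinescu et al. [5], analysed as in Fakcharoenphol et al. [9]. Order $J$ uniformly at random, and independently choose $\varrho$ uniformly in $[1/4,1/2]$. Assign $j$ to the first $i$ with $\|\nu_i-\nu_j\|\le\varrho$. Indices assigned to the same $i$ form a cluster. By (2.9), at most $16L^5$ of the remaining normals lie within distance $1$ of any one of them. This also bounds the cluster sizes.

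Put $\epsilon=L^{-1/5}$. Delete $j$ if some $k\in J$ with $\|\nu_k-\nu_j\|\le\epsilon$ belongs to another cluster. For this to happen, the first $i$ with $\|\nu_i-\nu_j\|\le\varrho+\epsilon$ must satisfy $\|\nu_i-\nu_j\|>\varrho-\epsilon$. If this $i$ is the $l$th nearest index to $j$, then $\varrho$ lies in a fixed interval of length $2\epsilon$, and $i$ precedes the $l-1$ nearer indices. Hence $j$ is deleted with probability at most
$$\sum_{l\le16L^5}\frac{8\epsilon}{l}=o(1).$$

Let $K''$ be the polyhedron defined by the surviving indices. A point outside $K'$ violates some constraint in $J$, so it belongs to $K''$ with probability $o(1)$, uniformly. By Fubini's theorem, we can fix a realization with $\gamma(K'')=1-\alpha+o(1)$. Write $K''=\bigcap_cK_c$, with one polyhedron for each nonempty surviving cluster. Surviving indices in different clusters satisfy $\rho_{jk}\le1-\epsilon^2/2$.

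**Step 3: an extreme value bound.** We compare normal laws as in Berman [2]. Multiply all correlations between different clusters by a parameter running from $1$ to $0$. By Plackett's identity [16], the derivative of $\Psi$ in a correlation $\rho$ lies between $0$ and the corresponding bivariate normal density. At thresholds that are at least $r_*$, this density is at most $\exp\{-r_*^2/(1+\rho)\}/(2\pi\sqrt{1-\rho^2})$. Integration gives, for $t\in\{t_*,1\}$,
$$\Big|\gamma(tK'')-\prod_c\gamma(tK_c)\Big|\le\sum|\rho_{jk}|\exp\Big\{-\frac{r_*^2}{1+\max(\rho_{jk},0)}\Big\},$$
where the sum is over pairs in different clusters. We split it into three parts and use (2.9).

- Pairs with $|\rho_{jk}|\le2m^{-1/6}$ contribute at most $m^{-1/6+o(1)}$.
- At most $L^5m^{4/3}$ other pairs have $\rho_{jk}\le1/4$. Each contributes at most $m^{-8/5+o(1)}$.
- At most $64L^5m$ pairs have $\rho_{jk}>1/4$. By separation, each contributes at most $m^{-1}\exp(5\sqrt L-L^{3/5}/5)$.

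Thus the sum is $o(1)$.

Write $1-\gamma(t_*K_c)=\bar\Phi(z_c)$. By (2.10), this is at most $16L^5\bar\Phi(r_*)$, so $z_c\ge\{1-o(1)\}\sqrt{2L}$ uniformly in $c$. The convex set $t_*K_c$ contains the centred ball of radius $r_*$. Hence $K_c=(1+\eta)t_*K_c$ contains the $\eta r_*$-neighbourhood of $t_*K_c$. The Gaussian isoperimetric inequality gives
$$1-\gamma(K_c)\le\bar\Phi(z_c+\eta r_*)\le\exp(-z_c\eta r_*)\,\bar\Phi(z_c)\le\vartheta\,\bar\Phi(z_c),$$
where $\vartheta=\exp(-\lambda)+o(1)<1$ does not depend on $c$. Since $1-\vartheta y\ge(1-y)^\vartheta$ on $[0,1]$, we have $\gamma(K_c)\ge\gamma(t_*K_c)^\vartheta$. Multiplying over $c$ yields
$$\gamma(t_*K)\le\gamma(t_*K'')\le(1-\alpha)^{\exp(\lambda)}+o(1).\tag{2.11}$$

**Step 4: passing to the derivative.** Let $F(t)=\gamma(tK)$ and $P_j=\{y\in\nu_j^\perp:y+r_j\nu_j\in K\}$. Writing $\gamma$ also for the standard Gaussian law on $\nu_j^\perp$, we have
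$$F'(t)=\sum_jr_jf_j(t),\qquad f_j(t)=\phi(tr_j)\gamma(tP_j)>0.\tag{2.12}$$

Let $P$ be a convex set of positive Gaussian measure, with conditional mean $y$. Jensen's inequality applied to $\exp(y^\top Z)$ gives $\|y\|^2\le-2\log\gamma(P)$. So, by (2.1),
$$\frac d{dt}\Big|_{t=1}\log\gamma(tP)=\operatorname{tr}\{I-\operatorname{cov}(Z\mid P)\}-\|y\|^2\ge2\log\gamma(P).$$
Taking $P=tP_j$ gives $t(\log f_j)'\ge2\log f_j$. Thus $t^{-2}\log f_j(t)$ is nondecreasing, and $f_j(1)\ge f_j(t)^{1/t^2}$ for $t\in[t_*,1]$.

If $f_j(t)\ge m^{-2}$, this gives $f_j(1)\ge\exp\{-2\lambda-o(1)\}f_j(t)$. Otherwise, $r_jf_j(t)\le r_j\phi(tr_j)^{1/2}/m\le C/m$. Hence
$$F'(1)\ge\exp\{-2\lambda-o(1)\}\{F'(t)-C\}\qquad(t_*\le t\le1).$$
By the mean value theorem, some such $t$ has $F'(t)\ge\{F(1)-F(t_*)\}/\eta$. Since $F'(1)=\operatorname{tr}M$, (2.11) now gives
$$\liminf\frac{\operatorname{tr}M}{2L}\ge\exp(-2\lambda)\,\frac{(1-\alpha)-(1-\alpha)^{\exp(\lambda)}}{\lambda}.$$
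Letting $\lambda\downarrow0$ proves (2.8). □

### 2.4. Proof of the lower bound in Theorem 1

Let $K$ be the polyhedron (2.3). If $d_1\ge m^{-9/20}$, Theorem 2 gives $V(\theta)\ge c_0m^{-9/10}$. This exceeds the required bound for large $m$. So suppose $d_1<m^{-9/20}$.

Let $b_1,\dots,b_q$ be the last $q$ coordinates of $b$. The divergence theorem gives $b=-\sum_jf_j(1)\nu_j$, with $f_j$ as in (2.12). The form of the $\nu_j$, the condition $a_j\le\kappa a_1$, and (2.2) imply
$$\sum_{j\ge2}|b_j|\le\sqrt\kappa\,|b_1|\le C\sqrt{\kappa d_1}.$$

Condition on all coordinates except the one corresponding to $d_j$. The section of $K$ is then a half-line $(-\infty,T]$, with $T\in[-\infty,\infty]$. Hence $|b_j|=\mathrm E\phi(T)$ and, for $\tau\ge1$,
$$d_j=\mathrm E\{T\phi(T)\}\le\tau|b_j|+\tau\phi(\tau).$$
Take $\tau=2\sqrt L$, and let $\Pi$ project onto the first $m$ coordinates. For $m$ large in terms of $\alpha$ and $\kappa$ only,
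$$\operatorname{tr}\{(I-\Pi)M\}\le m^{-9/20}+C\sqrt{\kappa L}\,m^{-9/40}+\sqrt L/m\le m^{-1/5}.$$
Theorems 2 and 3 now give $V(\theta)\ge\{2c_\alpha^2-o(1)\}L^2/m$, uniformly in $\theta$. □

## §3. An extremal example

Define $z$ by $\Phi(z)^m=1-\alpha$, and take
$$n_i=n,\qquad\mu_1=0,\qquad\mu_j=2z\,\mathbf e_j,\qquad\Sigma_i=\Sigma.\tag{3.1}$$
Here $\Sigma$ is diagonal, its first $q$ entries equal $1$, and its other entries lie in $(0,1]$. We require
$$n\to\infty,\qquad(\log n)^2=o(\|\Sigma\|_F^2),\qquad\|\Sigma\|_F^2=o(n).$$
This includes $\Sigma=I_p$ with $(\log n)^2\ll p\ll n$, as well as examples with $p/n\to\infty$. Conditions (C1)–(C4) hold with $\kappa=1$, $r_j\to z$ and $R\to I$.

The estimator of [18] is $\hat e_1=1-\Psi(\hat r,\hat R)$. It inserts unbiased estimators of
$$\|\delta_j\|^2,\qquad\Delta_{jk}=\delta_j^\top\Sigma_1\delta_k,\qquad\delta_j^\top\Sigma_j\delta_j,\qquad\operatorname{tr}(\Sigma_i\Sigma_{i'})$$
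into a normal approximation for $(U_j)$. The means in that approximation are $\|\delta_j\|^2$. The covariances are $4s_js_kR_{jk}$, with the additional diagonal terms
$$\frac{4\delta_j^\top\Sigma_j\delta_j}{n}+\frac{2(\|\Sigma_1\|_F^2+\|\Sigma_j\|_F^2)}{n(n-1)}.\tag{3.2}$$
We take the unbiased estimators to be the corresponding U-statistics, since the closed forms printed in [18] contain misprints (for example, their $K_i$ needs fourth powers). The truncations in [18] are inactive near the limit of (3.1). If the estimated covariance matrix is not positive definite, let $\hat e_1$ take any value in $[0,1]$.

Let CV be the proportion of the $X_{1t}$ that are misclassified when left out one at a time.

**Theorem 4.** *Fix $\alpha\in(0,1/2)$ and $h>0$, and consider configuration (3.1). Then, as $q\to\infty$,*
$$\lim_{p\to\infty}\sup_{\theta'\in\Theta_h}n\,\mathrm E_{\theta'}\{\hat e_1-e_1(\theta')\}^2=\{2c_\alpha^2+o(1)\}\frac{(\log q)^2}{q},$$
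$$\liminf_{p\to\infty}n\,\mathrm E_\theta\{\mathrm{CV}-e_1(\theta)\}^2\ge\alpha(1-\alpha)-O\Big(\frac{\log q}{q}\Big).$$

*Proof.* **The plug-in estimator.** Fix $q$, take any sequence in $\Theta_h$, and drop the primes. Then $\mu_1\to0$ and $\|\Sigma_1-\Sigma\|_F\to0$. The entries of $\Xi$ in (2.4) now have variances $O(1/n)$. Taylor's formula and Chebyshev's inequality give $e_1=1-\Psi(r,R)+O(1/n)$. The terms (3.2) are also $O(1/n)$.

We apply the Hoeffding decomposition to the U-statistics. A kernel for $\Delta_{jk}$ is
$$\tfrac12(X_{11}-X_{j1})^\top(X_{13}-X_{14})(X_{13}-X_{14})^\top(X_{12}-X_{k2}).$$
Its second moment is $O(\|\Sigma\|_F^4)$. Its conditional mean given any two arguments has second moment $O(\|\Sigma\|_F^2)$. So the nonlinear part of $\hat\Delta_{jk}$ has variance
$$O(\|\Sigma\|_F^2/n^2+\|\Sigma\|_F^4/n^3)=o(1/n).$$
The same holds for the estimators of $\delta_j^\top\Sigma_j\delta_j$ and $\|\delta_j\|^2$. The estimators of the traces have variance $O(\|\Sigma\|_F^4/n)$, which becomes $o(1/n)$ after the estimators are divided by $n$.

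Put $y_j=\bar Y_1-\bar Y_j$ and $E=n^{-1}\sum_tY_{1t}Y_{1t}^\top-\Sigma_1$. The linear parts for $\|\delta_j\|^2$ and $\Delta_{jk}$ are, respectively,
$$2\delta_j^\top y_j,\qquad\delta_j^\top\Sigma_1y_k+\delta_k^\top\Sigma_1y_j+\delta_j^\top E\delta_k .$$
After multiplication by $\sqrt n$, they have bounded fourth moments. The plug-in map is bounded and is smooth near the limit. The delta method therefore holds in $L^2$.

Let $\psi=\phi(z)/\Phi(z)$. At the limit, $\partial\Psi/\partial r_j=(1-\alpha)\psi$, and the derivative of $\Psi$ in each correlation is $(1-\alpha)\psi^2$. Writing $y_{jk}$ for the $k$th coordinate of $y_j$, we obtain
$$\frac{\hat e_1-e_1}{1-\alpha}=\frac\psi2\sum_j(zE_{jj}+y_{jj})-\psi^2\sum_{j<k}E_{jk}+\frac{\psi^2}{2z}\sum_{j\ne k}y_{jk}+o_{L^2}(n^{-1/2}).$$
Hence $n\,\mathrm E(\hat e_1-e_1)^2$ tends to
$$(1-\alpha)^2m\psi^2\left[\frac{z^2}2+\frac{(m-1)\psi^2}{2}+\frac14\Big\{1+\frac{(m-1)\psi}{z}\Big\}^2+\frac14+\frac{(m-1)\psi^2}{4z^2}\right].$$
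As $m\to\infty$, we have $z^2\sim2L$ and $(1-\alpha)\psi\sim c_\alpha z/m$. The bracket is $z^2/2+O(1)$, and the first assertion follows.

**Cross-validation.** We now work at (3.1) itself. The Hoeffding decomposition gives
$$n\operatorname{var}(\mathrm{CV})\ge\operatorname{var}\{\pi+(n-1)\beta\}.$$
Here $\pi$ and $\beta$ are the conditional probabilities, given $X_{11}$, that $X_{11}$ and $X_{12}$ respectively are misclassified when left out.

Let $Z$ consist of coordinates $2,\dots,q$ of $X_{11}$. The left-out discriminant functions of $X_{11}$ equal $4z(z-Z_j)+o_p(1)$. So $\pi=1\{\max_jZ_j>z\}+o_{L^2}(1)$.

Next, $\beta=1-\mathrm E\{\Psi(\Xi)\mid X_{11}\}$, where $\Xi$ is computed without $X_{12}$. Let $\Xi_0$ be its value when $X_{11}$ is replaced by $0$. By (2.4),
$$n(\Xi-\Xi_0)=\Big(0,\ \Big(-\frac{Z_j+Z_k}{2z}\Big)_{j,k}\Big)+o_{L^2}(1).$$
Indeed, the omitted terms are bounded multiples of $X_{11}^\top\bar Y$, $X_{11}^\top\Sigma\bar Y$ and $X_{11}^\top\Sigma X_{11}/n$. Here $\bar Y$ denotes a centred sample mean independent of $X_{11}$. Their $L^2$ norms are $O(\|\Sigma\|_F/\sqrt n)=o(1)$.

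Replace $\Psi$ by a smooth function as in Lemma 1. The exceptional event has probability $O(n^{-3})$, so this changes $n\beta$ by $o_{L^2}(1)$. Taylor expansion at $\Xi_0$ then shows that $(n-1)\beta$ is a constant plus a fixed linear function of $Z$, up to $o_{L^2}(1)$.

The least variance of $1\{\max_jZ_j>z\}$ plus a linear function of $Z$ is
$$\alpha(1-\alpha)-m(1-\alpha)^2\psi^2=\alpha(1-\alpha)-O(L/m).$$
This proves the second assertion. □

The first assertion of Theorem 4 gives the upper bound in Theorem 1 and completes its proof. Together with Theorem 2, it also shows that the constant in Theorem 3 is optimal.

## §4. Conclusion

For normal populations under (C1)–(C4), the least local minimax MSE for estimating $e_1$ is asymptotic to $2c_\alpha^2(\log q)^2/(qn_1)$. The estimator of [18] attains this value at configuration (3.1), where the mean differences are orthogonal and of equal length. Its advantage over cross-validation, about two in the published simulations, is therefore unbounded in $q$. In the local minimax sense, no other estimator or configuration in this framework gives an asymptotically larger gain over the binomial variance.

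We have not treated $q$ growing together with $n_1$, or the range $\alpha\ge1/2$. Theorem 3 fails at $\alpha=1/2$, because a polyhedron can approximate a half-space through the origin, for which $M=0$.
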